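\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}
\begin{document}
\title{Sharper Conditional Value-at-Risk bounds for safety analysis without state-space augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately dynamic programming on the original state space can bound the Conditional Value-at-Risk (CVaR) of a bounded maximum cost over a finite horizon $T$. Chapman et al.\ bound this quantity by an expected sum of exponentials with parameter $\gamma$, which incurs a soft-maximum error of up to $\log(T+1)/\gamma$. Our primary contribution is a scalar recursion of the same computational cost that gives a strictly smaller bound for every policy and reduces this error to at most $1/\gamma$. Its update rule is the smallest valid rule of its form. Under a measurable selection condition, one run yields under-approximations to risk-sensitive safe sets at all risk-sensitivity levels. We then remove $\gamma$ and derive two-sided bounds. For a given Markov policy, two value functions estimate each expected excess that defines the CVaR within a factor of $8$ for every horizon, whereas one function admits no constant factor. For the optimum over history-dependent policies, with a finite set of at least two controls, we show that on the order of $\log T$ value functions are sufficient for a constant factor and are necessary in the worst case. The lower bounds apply to recursions that access the dynamics only through expectations of their value functions.
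\end{abstract}

\section{Introduction}
Formal safety analysis asks from which initial states a system can be kept inside a constraint set. Robust methods answer this question for adversarial disturbances \cite{mitchell}, and stochastic methods report the probability of a violation \cite{abate}. A probability does not say how large the violation is. Chapman et al.\ \cite{source} therefore defined \emph{risk-sensitive safe sets} through the CVaR of $G=\max_t g_K(X_t)$, the largest violation along a trajectory. Their main theorem states that, for every policy, level $\alpha\in(0,1]$, and $\gamma\ge1$,
\begin{equation}\label{old}
\CVaR_\alpha(G)\le\frac1\gamma\log\Big(\frac1\alpha E\sum_{t=0}^Te^{\gamma g_K(X_t)}\Big).
\end{equation}
One dynamic program (DP) on the original state space minimizes the right side for all $\alpha$. However, a violation that persists is charged at every time step, so the bound deteriorates as $T$ grows.

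The problem was later solved exactly by adding the running maximum to the state, for finite horizons \cite{exact} and for infinite horizons \cite{wei}. The same device is used in reinforcement learning \cite{veviurko}. These methods require one function of the state for each value of the running maximum.

Other approaches avoid augmentation. Replacing the sum in Bellman's equation by a maximum \cite{gottipati} underestimates an expected maximum \cite{veviurko}. Supermartingale barriers \cite{kushner,prajna} give valid tail bounds, but the resulting CVaR bound can be worse than \eqref{old}. Summing the stagewise excesses over a threshold, as Lai and Robbins do \cite{lai}, can lose a factor of $T+1$.

Our primary theoretical contribution strengthens \eqref{old} at no additional computational cost. We replace the addition in Bellman's equation by an explicit function $\Psi$. The resulting bound is strictly smaller than \eqref{old}, is never larger than the exponential barrier bound, and has a soft-maximum error that does not depend on $T$. No valid update rule of the same form is smaller than $\Psi$ at any point (Theorems \ref{t1} and \ref{t2}).

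Our secondary theoretical contribution concerns guarantees relative to the CVaR itself, which exponential bounds cannot provide. We count the value functions that a recursion must store and integrate. For a given Markov policy, two functions give a constant factor, and one does not. For optimal control with finitely many controls (at least two), the best worst-case factor with $d\ge2$ functions lies between $T^{1/(5d)}/64$ and $e(2T+1)^{2/(d-1)}$ (Theorems \ref{t3}--\ref{t5}). Unlike the method of \cite{exact}, these recursions are approximate, but their size does not depend on the range of the costs or on the number of cost values. Propagating finitely many statistics has been studied for cumulative costs in distributional reinforcement learning \cite{rowland,wenliang}. We are not aware of comparable upper or lower bounds for a maximum cost.

\emph{Organization.} Sec.~\ref{back} reviews CVaR. Secs.~\ref{primary} and \ref{secondary} contain the two contributions. Sec.~\ref{examples} compares the bounds on two examples, and Sec.~\ref{concl} concludes. The Appendix proves Theorems \ref{t4} and \ref{t5}.

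\section{Background on Conditional Value-at-Risk}\label{back}
We write $a\vee b=\max(a,b)$ and $a^+=a\vee0$. For a bounded random cost $Y$ and $\alpha\in(0,1]$,
\begin{equation}\label{cvar}
\CVaR_\alpha(Y):=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha E(Y-s)^+\Big).
\end{equation}
This functional is monotone and positively homogeneous. For $\alpha<1$, the infimum is attained at a $(1-\alpha)$-quantile of $Y$ \cite{ru}. If $Y\ge0$, one may restrict to $s\ge0$. If, in addition, $P(Y>0)\le\alpha$, then $s=0$ is optimal and $\CVaR_\alpha(Y)=E(Y)/\alpha$.

The Entropic Value-at-Risk \cite{evar} is an upper bound for CVaR defined by
\[
\EVaR_\alpha(Y):=\inf_{\gamma>0}\tfrac1\gamma\log\big(\tfrac1\alpha Ee^{\gamma Y}\big).
\]

\section{CVaR-Based Safety Analysis with One Value Function}\label{primary}
We adopt the model of \cite{source}. The state space $S$ and control space $A$ are Borel spaces, $Q$ is a Borel transition kernel, and $T\ge1$. The class $\Pi$ consists of all randomized history-dependent policies. An initial state $x$ and a policy $\pi$ determine an expectation $E_x^\pi$. We write $E_t$ for the conditional expectation given $(X_0,U_0,\dots,X_t)$, and $Q^uJ(x):=\int J\,\mathrm dQ(\cdot|x,u)$.

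\subsection{The Maximum Cost and Its Safe Sets}
A bounded Borel function $g_K:S\to\mathbb R$ measures the violation of a constraint set $K$. Let $G:=\max_{0\le t\le T}g_K(X_t)$. Let $W_\alpha(x,\pi)$ be the $\CVaR_\alpha$ of $G$ under $(x,\pi)$, and let $W_\alpha^*(x):=\inf_{\pi\in\Pi}W_\alpha(x,\pi)$.

\begin{definition}[Risk-Sensitive Safe Sets \cite{source}]
For $\alpha\in(0,1]$ and $r\in\mathbb R$, let $\mathcal S_\alpha^{r,\pi}:=\{x:W_\alpha(x,\pi)\le r\}$ and $\mathcal S_\alpha^r:=\{x:W_\alpha^*(x)\le r\}$.
\end{definition}

The under-approximation that follows from \eqref{old} is
\[
\mathcal U_{\alpha,\gamma}^r:=\Big\{x:\inf_{\pi\in\Pi}E_x^\pi\sum_{t=0}^Te^{\gamma g_K(X_t)}\le\alpha e^{\gamma r}\Big\}.
\]

\subsection{Improved Under-Approximation Method}
For $a,y>0$, define
\[
\Psi(a,y):=\begin{cases}a\exp\big(\frac{y}{ea}\big)&\text{if }y\le ea,\\ y&\text{if }y>ea.\end{cases}
\]
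Given $x$, $\pi$, and $\gamma>0$, put $h_t:=e^{\gamma g_K(X_t)}$ and
\begin{equation}\label{rec}
J_T:=h_T,\qquad J_t:=\Psi(h_t,E_tJ_{t+1}),\qquad J_\gamma(x,\pi):=J_0.
\end{equation}
If $\pi$ is Markov, then $J_t$ is a function of $X_t$. Using $a+y$ in place of $\Psi(a,y)$ would produce the expected sum in \eqref{old}.

\begin{theorem}[Improved Upper Bound for CVaR of $G$]\label{t1}
For all $\pi\in\Pi$, $x\in S$, $\alpha\in(0,1]$, and $\gamma>0$,
\begin{equation}\label{new}
W_\alpha(x,\pi)\le\tfrac1\gamma\log\big(\tfrac1\alpha J_\gamma(x,\pi)\big).
\end{equation}
With $\tau\le T$ ranging over stopping times,
\begin{equation}\label{compare}
J_\gamma(x,\pi)<E_x^\pi\sum_{t=0}^Th_t,\qquad
J_\gamma(x,\pi)\le e\sup_\tau E_x^\pi h_\tau\le e\,E_x^\pi e^{\gamma G}.
\end{equation}
Moreover, suppose that \eqref{new} holds for all finite systems when $\Psi$ in \eqref{rec} is replaced by a function $\Psi':(0,\infty)^2\to(0,\infty)$. Then $\Psi'\ge\Psi$ everywhere.
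\end{theorem}

The first inequality in \eqref{compare} shows that \eqref{new} strictly improves \eqref{old}. For the second, note that the best supermartingale majorant of $h_t$ certifies $P(G\ge z)\le e^{-\gamma z}\sup_\tau Eh_\tau$ \cite{kushner}. Integrating this tail bound gives \eqref{new} with $e\sup_\tau Eh_\tau$ in place of $J_\gamma$. Thus, \eqref{new} implies both bounds.

We prove the theorem using two lemmas. The argument follows Burkholder's special-function method; see \cite{osekowski}.

\begin{lemma}[Properties of $\Psi$]\label{l1}
The function $\Psi$ is continuous and nondecreasing in each argument, and $\log\Psi(a,\cdot)$ is concave. For all $a,b,y>0$,
\begin{gather}
a\vee y\le\Psi(a,y)\le ea\vee y,\qquad\Psi(a,y)<a+y,\label{p1}\\
\Psi(a\vee b,y)\le\Psi(a,\Psi(b,y)).\label{p2}
\end{gather}
\end{lemma}
\begin{proof}
The two branches agree at $y=ea$. We have $\partial_y\log\Psi=\min(\frac1{ea},\frac1y)$ and $\partial_a\log\Psi=\frac1a(1-\frac y{ea})^+$, which gives monotonicity and concavity. For $y>ea$, \eqref{p1} is immediate. Otherwise, it follows from $ew\le e^w\le1+(e-1)w$ with $w=y/(ea)\in(0,1]$. If $a\ge b$, then \eqref{p2} follows from monotonicity and $\Psi(b,y)\ge y$. If $a<b$, it follows from $\Psi(a,y')\ge y'$ with $y'=\Psi(b,y)$.
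\end{proof}

\begin{lemma}[Maximal Inequality]\label{l2}
For every $a>0$, $E_x^\pi\log(a\vee e^{\gamma G})\le\log\Psi(a,J_0)$.
\end{lemma}
\begin{proof}
Let $Z_0:=a$ and $Z_{t+1}:=Z_t\vee h_t$. All variables involved are bounded and bounded away from zero. Since $Z_{t+1}$ is known at time $t$, Jensen's inequality and \eqref{p2} give
\[
E_t\log\Psi(Z_{t+1},J_{t+1})\le\log\Psi(Z_t\vee h_t,E_tJ_{t+1})\le\log\Psi(Z_t,J_t).
\]
Hence, $E_x^\pi\log\Psi(Z_T,h_T)\le\log\Psi(a,J_0)$. By \eqref{p1}, $\Psi(Z_T,h_T)\ge a\vee e^{\gamma G}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $a:=J_0/(e\alpha)$ and $s:=\frac1\gamma\log a$. Since $J_0\le ea$, Lemma \ref{l2} gives
\[
\gamma E_x^\pi(G-s)^+\le\log\Psi(a,J_0)-\log a=\alpha.
\]
By \eqref{cvar}, $W_\alpha(x,\pi)\le s+\frac1\gamma$, which is \eqref{new}.

The first part of \eqref{compare} follows from $\Psi(a,y)<a+y$ by backward induction. Similarly, $\Psi(a,y)\le ea\vee y$ gives $J_t\le eY_t$, where $Y_T:=h_T$ and $Y_t:=h_t\vee E_tY_{t+1}$. The process $Y$ is the Snell envelope of $(h_t)$, so $Y_0=\sup_\tau E_x^\pi h_\tau\le E_x^\pi e^{\gamma G}$.

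For the last statement, take $T=1$, $\alpha=1$, and $h_0=a$. If $y\ge ea$, let $h_1=y$ surely. Then \eqref{new} requires $\Psi'(a,y)\ge y$. If $y<ea$, choose $0<\delta<\min(a,y)$. Let $h_1=ea$ with probability $p=(y-\delta)/(ea-\delta)$, and let $h_1=\delta$ otherwise. Then $Eh_1=y$ and $\gamma EG=\log a+p$, so $\Psi'(a,y)\ge ae^p$. Let $\delta\to0$.
\end{proof}

To optimize over policies, we impose a standard selection condition.

\begin{assumption}[Measurable Selection]\label{a1}
Either $A$ is finite, or $A$ is compact, $Q$ is weakly continuous, and $g_K$ is lower semi-continuous (lsc).
\end{assumption}

\begin{definition}[Improved Approximation Sets]
Under Assumption \ref{a1}, let $J_T^*:=e^{\gamma g_K}$ and
\[
J_t^*(x):=\Psi\Big(e^{\gamma g_K(x)},\min_{u\in A}Q^uJ_{t+1}^*(x)\Big).
\]
Define $\mathcal V_{\alpha,\gamma}^r:=\{x:J_0^*(x)\le\alpha e^{\gamma r}\}$.
\end{definition}

\begin{theorem}[Improved Under-Approximations]\label{t2}
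Let Assumption \ref{a1} hold. For each $\gamma>0$, there is a deterministic Markov policy $\pi_\gamma$ such that $J_0^*(x)=J_\gamma(x,\pi_\gamma)=\min_{\pi\in\Pi}J_\gamma(x,\pi)$ for all $x$. For all $\alpha\in(0,1]$ and $r\in\mathbb R$,
\[
\mathcal U_{\alpha,\gamma}^r\subseteq\mathcal V_{\alpha,\gamma}^r\subseteq\mathcal S_\alpha^{r,\pi_\gamma}\subseteq\mathcal S_\alpha^r.
\]
If some $\pi\in\Pi$ achieves $\EVaR_{\alpha/e}(G)<r$ from $x$, then $x\in\mathcal V_{\alpha,\gamma}^r$ for some $\gamma>0$.
\end{theorem}
\begin{proof}
Borel minimizers clearly exist if $A$ is finite. In the other case, suppose that $J_{t+1}^*$ is bounded and lsc. By \cite[Props.~7.31, 7.33]{bs}, the minimum is lsc and is attained by a Borel selector. Since $\Psi$ is continuous and nondecreasing, $J_t^*$ is bounded and lsc.

Let $\pi_\gamma$ consist of these selectors. Monotonicity of $\Psi$ and backward induction give $J_t\ge J_t^*(X_t)$ under every policy, with equality under $\pi_\gamma$. The inclusions now follow from \eqref{new} and \eqref{compare}. Finally, the EVaR condition provides a $\gamma$ with $eE_x^\pi e^{\gamma G}\le\alpha e^{\gamma r}$, and \eqref{compare} applies.
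\end{proof}

\begin{remark}[Approximation Error]
The \emph{soft-maximum error} of a bound is its excess over $\frac1\gamma\log(\frac1\alpha Ee^{\gamma G})$, the exponential bound that uses the true maximum. For \eqref{old}, it equals $\log(T+1)/\gamma$ when $g_K$ is constant. For \eqref{new}, it is at most $1/\gamma$, by \eqref{compare}. This remains true after both sides are minimized over $\Pi$.
\end{remark}

\section{Two-Sided Bounds without a Soft-Maximum Parameter}\label{secondary}
Exponential bounds can be far from the CVaR when violations are rare (Sec.~\ref{rare}). We therefore estimate the expected excess in \eqref{cvar} directly. A multiplicative error in this quantity amounts to a change of the risk-sensitivity level.

\begin{lemma}[From Expected Excess to Safe Sets]\label{l3}
Let $\Pi'\subseteq\Pi$ be nonempty, $V^s(x):=\inf_{\pi\in\Pi'}E_x^\pi(G-s)^+$, and $W'_\alpha(x):=\inf_{\pi\in\Pi'}W_\alpha(x,\pi)$. Suppose that $V^s\le B^s\le\kappa V^s$ for each $s$, where $\kappa\ge1$. Then, for all $\alpha\in(0,1]$,
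\[
W'_\alpha\le\inf_s\big(s+\tfrac1\alpha B^s\big)\le W'_{\alpha/\kappa}.
\]
If $g_K\ge0$ and $r>0$, the single value $s=r/2$ gives
\[
\{W'_{\alpha/\kappa}\le r/2\}\subseteq\{B^{r/2}\le\alpha r/2\}\subseteq\{W'_\alpha\le r\}.
\]
\end{lemma}
\begin{proof}
Exchanging infima gives $W'_\alpha=\inf_s(s+V^s/\alpha)$. This proves the first claim and the last inclusion. Suppose that $g_K\ge0$ and $W'_{\alpha/\kappa}(x)\le r/2$. Since $V^s(x)$ is continuous in $s$, the infimum at level $\alpha/\kappa$ is attained at some $s\in[0,r/2]$. Then $B^{r/2}(x)\le\kappa V^s(x)\le\alpha r/2$.
\end{proof}

After rescaling $(g_K-s)^+$, it suffices to estimate the expectation of $H:=\max_th(X_t)$ for a Borel function $h:S\to[0,1]$.

\subsection{A Given Markov Policy}
Let $\pi$ be a possibly randomized Markov policy, and let $Q_t^\pi$ be its closed-loop transition operator at time $t$. Define functions on $S$ by $Y_T:=\sqrt h$, $M_T:=h$, and
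\[
Y_t:=\sqrt h\vee Q_t^\pi Y_{t+1},\qquad
M_t:=Y_t^2-(Q_t^\pi Y_{t+1})^2+Q_t^\pi M_{t+1}.
\]

\begin{theorem}[Two Functions Give a Constant Factor]\label{t3}
For every horizon, Markov policy $\pi$, and $x\in S$,
\[
E_x^\pi H\le4M_0(x)\le8E_x^\pi H.
\]
\end{theorem}

By Lemma \ref{l3}, minimizing over $s$ yields a set between $\mathcal S_{\alpha/8}^{r,\pi}$ and $\mathcal S_\alpha^{r,\pi}$. If $g_K\ge0$ and $r>0$, one run yields a set between $\mathcal S_{\alpha/8}^{r/2,\pi}$ and $\mathcal S_\alpha^{r,\pi}$ for every $\alpha$. The proof uses classical tools: the energy formula for potentials, Doob's inequality, and a summation by parts in the style of Garsia \cite{dm,garsia}.

\begin{proof}
Write $Y_t$ for $Y_t(X_t)$, and put $Y_{T+1}:=0$. Let $c_t:=Y_t-E_tY_{t+1}\ge0$ and $C:=\sum_{t=0}^Tc_t$. Then $Y_t=E_t\sum_{i\ge t}c_i$. Expanding the square gives
\[
EC^2=E\sum_tc_t(c_t+2E_tY_{t+1})=E\sum_t\big(Y_t^2-(E_tY_{t+1})^2\big)=M_0(x).
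\]
Since $\sqrt{h(X_t)}\le Y_t\le E_tC$, Doob's inequality $E\max_t(E_tC)^2\le4EC^2$ proves the first bound.

Let $\zeta_t:=\max\{Y_i:i\le t,\ c_i>0\}$, with an empty maximum equal to zero. If $c_i>0$, then $Y_i=\sqrt{h(X_i)}$, so $\zeta_T^2\le H$. Also, $Y_i=\zeta_i$ whenever $\zeta_i>\zeta_{i-1}$. Therefore,
\[
\tfrac12M_0(x)\le E\sum_t\zeta_tc_t
=E\sum_i(\zeta_i-\zeta_{i-1})\sum_{t\ge i}c_t
=E\sum_i(\zeta_i-\zeta_{i-1})Y_i\le E\zeta_T^2\le EH.\qedhere
\]
\end{proof}

\subsection{Optimization over All Policies}
For the rest of this section, $A$ is finite and $V(x):=\inf_{\pi\in\Pi}E_x^\pi H$.

\begin{definition}[Recursion of Dimension $d$]\label{defrec}
Fix $T$ and $A$. A \emph{recursion of dimension $d$} consists of maps $\Phi_0,\dots,\Phi_T,\Theta$ that do not depend on the system. They define functions $\mathbf J_t:S\to\mathbb R^d$ by
\[
\mathbf J_T(x)=\Phi_T(h(x)),\qquad
\mathbf J_t(x)=\Phi_t\big(h(x),(Q^u\mathbf J_{t+1}(x))_{u\in A}\big).
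\]
The recursion has \emph{ratio} $\kappa$ if $V(x)\le\Theta(\mathbf J_0(x))\le\kappa V(x)$ for all $S$, $Q$, $h$, and $x$.
\end{definition}

Thus, $d$ is the number of integrals evaluated per time, state, and control. We require no continuity or monotonicity of the maps. Summing the stage costs is a recursion of dimension $1$ with ratio $T+1$. For $|A|=1$, Theorem \ref{t3} gives dimension $2$ and ratio $8$.

\begin{theorem}[Accuracy Attainable with $d$ Functions]\label{t4}
Let $A$ be finite.
\begin{enumerate}
\item[(a)] For each $d\ge2$, there is a recursion of dimension $d$ with ratio $e(2T+1)^{2/(d-1)}$.
\item[(b)] For $\epsilon,\alpha_0\in(0,1]$, there is a recursion of dimension $O\big(\frac1\epsilon\log\frac{2T}{\epsilon\alpha_0}\big)$ with ratio $1+\epsilon$. If $g_K\ge0$, one run of it yields numbers $\overline W_\alpha(x)$ such that
\[
W_\alpha^*(x)\le\overline W_\alpha(x)\le(1+\epsilon)W_\alpha^*(x)\qquad\forall x\in S,\ \alpha\in[\alpha_0,1].
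\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Limits of Recursions with $d$ Functions]\label{t5}
Suppose that a recursion of dimension $d$ has ratio $\kappa$ on all finite systems.
\begin{enumerate}
\item[(a)] If $|A|=1$ and $d=1$, then $2\kappa\log\kappa\ge T$.
\item[(b)] If $|A|\ge2$, then $\kappa>T^{1/(5d)}/64$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. Together with Theorem \ref{t3}, they separate evaluation from optimization. A horizon-independent ratio takes exactly two functions when there is no control. With control, any fixed ratio larger than $1$ takes a number of functions of exact order $\log T$. The same order is needed to approximate $W_\alpha^*$ at any fixed level (Remark \ref{cvarlower}).

\section{Analytical Examples}\label{examples}
\subsection{A Persistent Violation}
Let $T\ge2$, $b:=\frac12\log(T/\alpha)$, $S=[0,b]$, and $g_K(x)=x$. From $X_0=0$, the system jumps to $\min(D,b)$ and remains there, where $D$ is exponential with mean $1/2$. Since $P(X_1=b)=\alpha/T$, the expected sum in \eqref{old} is at least $\alpha e^{\gamma b}$. For every $\gamma$, \eqref{old} is therefore no better than the trivial bound $b$, which diverges with $T$. On the other hand, $Ee^G\le2$. Theorem \ref{t1} with $\gamma=1$ gives a bound of at most $\log(2e/\alpha)$ for every $T$.

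\subsection{A Rare Violation}\label{rare}
Let $T=1$ and $g_K(X_0)=0$. Let $g_K(X_1)$ equal $1$ with probability $p$ and $0$ otherwise, where $0<p<\alpha<1$. The CVaR is $p/\alpha$. By \eqref{p1}, $J_\gamma\ge1\vee pe^\gamma$. Hence, for every $\gamma$, the bounds \eqref{old} and \eqref{new} are both at least
\[
\frac{\log(1/\alpha)}\gamma\vee\Big(1-\frac{\log(\alpha/p)}\gamma\Big)\ge\frac{\log(1/\alpha)}{\log(1/p)}.
\]
Theorem \ref{t3} with $s=0$ gives a bound of at most $8p/\alpha$, which has the correct order as $p\to0$.

\section{Concluding Remarks}\label{concl}
Changing the update rule of a scalar DP strictly improves the CVaR bound of \cite{source} and makes its soft-maximum error independent of the horizon. A constant-factor guarantee takes two value functions for a given Markov policy and on the order of $\log T$ functions for optimal control with finitely many controls. Our lower bounds use large systems whose costs span many scales, so structured systems may need fewer functions. Three questions remain: the best constant in the exponent $1/d$, the best ratio for two functions, and the numerical performance of these recursions under discretization.

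\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{t4}}
We encode the expected excess at all thresholds by a few linear statistics and decode after each integration. This pattern is familiar from \cite{rowland,wenliang}. The encoding below stores widely separated cost scales in the same coordinate.

Fix $\lambda>1$ and $n\ge1$. Put $z_j:=\lambda^{-j}$, $\mathcal Z:=\{0\}\cup\{z_j:j\ge0\}$, and $\eta:=1/(\lambda^{n/2}-1)$. Let $\mathcal C$ be the set of functions $F:\mathcal Z\to\mathbb R$ such that $F(1)=0$ and $0\le F(z)-F(z')\le z'-z$ for $z\le z'$. This set is closed under mixtures and finite minima. For $F\in\mathcal C$, let $\Delta_j:=F(z_{j+1})-F(z_j)$, and define the bounded linear encoding
\[
\Lambda(F):=(F(0),y_0,\dots,y_{n-1}),\qquad
y_i:=\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ n)}\Delta_jz_j^{-1/2}.
\]

\begin{lemma}[Decoding]\label{l4}
For $F\in\mathcal C$, one can construct $\hat F\in\mathcal C$ as a Borel function of $\Lambda(F)$ such that
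\[
z+F(z)\le z+\hat F(z)\le(1+2\eta)(z+F(z))\qquad\forall z\in\mathcal Z.
\]
\end{lemma}
\begin{proof}
Set $\Delta_j:=0$ for $j<0$. Then
\[
\hat\Delta_j:=z_j^{1/2}y_{j\bmod n}=\sum_{q\in\mathbb Z}\lambda^{qn/2}\Delta_{j+qn}.
\]
For $l\ge0$ and $q\ge1$, we have $\sum_{j\ge l}\Delta_{j+qn}\le\lambda^{-qn}z_l$ and $\sum_{j\ge l}\Delta_{j-qn}\le F(0)$. Summing over $q$ gives
\[
0\le\sum_{j\ge l}(\hat\Delta_j-\Delta_j)\le\eta(z_l+F(0)).
\]
Define $\tilde F(0):=F(0)$, $\tilde F(1):=0$, and
\[
\tilde F(z_l):=F(0)-\sum_{j\ge l}\hat\Delta_j+\eta(z_l+F(0)),\qquad l\ge1.
\]
Since $F(z_l)=F(0)-\sum_{j\ge l}\Delta_j$ and $F(0)\le z+F(z)$, we obtain $F(z)\le\tilde F(z)\le F(z)+2\eta(z+F(z))$. Let
\[
\hat F(z):=\inf_{z'\in\mathcal Z}\big(\tilde F(z')+(z'-z)^+\big).
\]
This function is nonincreasing and $1$-Lipschitz. Because $F(z)\le F(z')+(z'-z)^+$, it satisfies $F\le\hat F\le\tilde F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
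Round $h$ up to $\bar h:S\to\mathcal Z$, so that $h\le\bar h\le\lambda h$. Let $F_T(x,z):=(\bar h(x)-z)^+$ and $\mathbf J_t(x):=\Lambda(F_t(x,\cdot))$. By linearity, $Q^u\mathbf J_{t+1}(x)$ encodes the mixture $\int F_{t+1}(x',\cdot)\,Q(\mathrm dx'|x,u)\in\mathcal C$. Decode it to $\hat F^u$, and set
\[
F_t(x,z):=(\bar h(x)-z)^++\min_u\hat F^u(z\vee\bar h(x)).
\]
Then $F_t(x,\cdot)\in\mathcal C$, and we have defined a recursion of dimension $n+1$.

Without decoding errors, this is the usual DP for the state and the running maximum. Its solution $F_t^*$ satisfies $F_0^*(x,z)=\inf_\pi E_x^\pi(\bar H-z)^+$, where $\bar H:=\max_t\bar h(X_t)$. With $z'=z\vee\bar h(x)$, we have $z+F_t(x,z)=\min_u(z'+\hat F^u(z'))$. Lemma \ref{l4} and backward induction therefore give
\begin{equation}\label{sandwich}
z+F_0^*(x,z)\le z+F_0(x,z)\le(1+\delta)(z+F_0^*(x,z)),
\end{equation}
where $1+\delta:=(1+2\eta)^T$. The output $F_0(x,0)$ thus has ratio $\lambda(1+\delta)$.

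For (a), take $n=d-1$ and $\lambda=(2T+1)^{2/n}$. Then $\eta=1/(2T)$ and $1+\delta\le e$.

For (b), take $\lambda=1+\epsilon/3$ and the least $n$ with $\eta\le\epsilon\alpha_0/(8T)$. Then $\delta\le\epsilon\alpha_0/3$, and the ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$. If $g_K\ge0$, rescale so that $g_K\le1$, take $h=g_K$, and let
\[
\overline W_\alpha(x):=\inf_{z\in\mathcal Z}\big(z+F_0(x,z)/\alpha\big).
\]
By \eqref{sandwich}, $z+F_0/\alpha$ lies between $z+F_0^*/\alpha$ and $1+\delta/\alpha$ times this number. The set $\mathcal Z$ is closed and contains $0$, so \eqref{cvar} has a minimizer in $\mathcal Z$ for $Y=\bar H$. Hence,
\[
\inf_{z\in\mathcal Z}\big(z+F_0^*(x,z)/\alpha\big)=\inf_\pi\CVaR_\alpha(\bar H)\in[W_\alpha^*(x),\lambda W_\alpha^*(x)].
\]
Finally, $\lambda(1+\delta/\alpha)\le1+\epsilon$ for $\alpha\ge\alpha_0$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{t5}}
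We construct systems that the recursion cannot distinguish. A \emph{tree} of height $0$ is one state with a cost in $[0,1]$. A tree of height $m+1$ has a root with a cost in $[0,1]$ and, for each control, a finitely supported distribution on trees of height $m$. All controls act alike unless stated otherwise. Adding a root of cost zero is a \emph{delay}, and we insert delays whenever heights must match.

For a tree $\sigma$, let $F_\sigma(z):=\inf_\pi E(H-z)^+$ and $V(\sigma):=F_\sigma(0)$. For $z\ge0$, the function $F_\sigma$ is nonincreasing, and
\begin{equation}\label{VF}
F_\sigma(z)\le V(\sigma)\le z+F_\sigma(z).
\end{equation}
The \emph{label} of a tree of height $m\le T$ is the value of $\mathbf J_{T-m}$ at its root. Two trees are \emph{equivalent} if their heights and labels agree. Replacing a subtree by an equivalent one preserves the label. Delaying to height $T$ shows that
\begin{equation}\label{equiv}
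V(\sigma')\le\kappa V(\sigma)\quad\text{whenever $\sigma$ and $\sigma'$ are equivalent.}
\end{equation}
This is the only consequence of the ratio that we use.

\begin{proof}[Proof of Theorem \ref{t5}(a)]
Fix $N\ge1$, and let $z_k:=(2\kappa)^{k-N-T}$ for $1\le k\le N+T$. Let $s_{m,k}$ and $o_m$ be paths of height $m$ with constant costs $z_k$ and $0$, respectively. Let $j_{m,k}$ be the label of $s_{m,k}$ minus the label of $o_m$.

Fix $m<T$. The numbers $j_{m,k}$ are nonzero and have a common sign. Otherwise, a mixture of positive value would be equivalent to $o_{m+1}$, contrary to \eqref{equiv}. Put $\rho_{m,k}:=|j_{m,k}|/z_k$. If $|j_{m,k}|\le|j_{m,l}|$, then a zero-cost root that moves to $s_{m,l}$ with probability $j_{m,k}/j_{m,l}$, and to $o_m$ otherwise, is equivalent to the delay of $s_{m,k}$. Thus, $\rho_{m,k}/\rho_{m,l}\in[1/\kappa,\kappa]$ for all $k,l$. In particular, $\theta_{m,k}:=j_{m,k}/j_{m,k+1}\le1/2$.

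Let $\sigma_{0,k}:=s_{0,k}$. For $k\le N+T-m-1$, let $\sigma_{m+1,k}$ have root cost $z_k$ and move to $\sigma_{m,k+1}$ with probability $\theta_{m,k}$, and to $o_m$ otherwise. By induction, $\sigma_{m,k}$ is equivalent to $s_{m,k}$. Hence, $a_{m,k}:=V(\sigma_{m,k})/z_k$ satisfies
\[
\kappa\ge a_{m+1,k}\ge\tfrac12+a_{m,k+1}\frac{\rho_{m,k}}{\rho_{m,k+1}}.
\]
Since $a-\frac12\le ae^{-1/(2\kappa)}$ for $0<a\le\kappa$,
\[
\log a_{m+1,k}\ge\log a_{m,k+1}+\log\frac{\rho_{m,k}}{\rho_{m,k+1}}+\frac1{2\kappa}.
\]
Let $L_m:=\sum_{k=T-m+1}^{T-m+N}\log a_{m,k}$. Summing and telescoping gives $L_{m+1}\ge L_m-\log\kappa+N/(2\kappa)$. We have $L_0=0$ and $L_T\le N\log\kappa$. Divide by $N$ and let $N\to\infty$.
\end{proof}

For part (b), we repeatedly widen the gap between two equivalent trees. The extreme-point step below is the standard one from discrepancy theory \cite{bf}.

\begin{lemma}[Amplification]\label{l5}
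Let $|A|\ge2$, and let the ratio $\kappa$ be an integer. Put $n:=2d$ and $N_i:=n(16\kappa)^i$. Let $I^-$ and $I^+$ be equivalent trees of height at most $T-4N_n$, with $V(I^-)>0$ and $R:=V(I^+)/V(I^-)\ge1$. Then there are equivalent trees, higher by at most $4N_n$, whose values are positive and have a quotient of at least $R(1+1/N_n)$.
\end{lemma}
\begin{proof}
\emph{Step 1: Operations.} We measure new costs, thresholds, and values in a small unit $\varepsilon$. Each new tree is either \emph{low} or \emph{high}, according to whether it is built with $I^-$ or $I^+$.

A \emph{fee} of size $c$ before $\sigma$ is a zero-cost root that moves to $I^\pm$ with probability $\theta=c\varepsilon/V(I^-)$, and to $\sigma$ otherwise. By \eqref{VF}, a fee increases $F_\sigma(z)$ by at most $c$ in a low tree. In a high tree, it turns a lower bound $L$ on $F_\sigma(z)$ into $L+Rc-\theta(L+z)$. Below, $c$, $L$, $z$, and the number of operations are bounded in terms of $\kappa$ and $d$ alone, and no operation magnifies an error. We fix $\varepsilon$ in advance so that all probabilities and actual costs are at most $1$ and the errors $\theta(L+z)$ total at most one unit. Lower bounds are written with the error accumulated so far omitted.

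Put $z_i:=4\kappa N_i$ for $0\le i<n$. For $i<n$, let $\Gamma_i\sigma$ offer a choice between paying a fee $n+1$ and visiting a state of cost $z_i$, each followed by $\sigma$. The second option has expected excess $(z_i-z)^++F_\sigma(z\vee z_i)$. Let $\Gamma_n\sigma$ offer only the fee. A \emph{cap} at $c$ offers a choice between $\sigma$ and a fee $c$ followed by a zero-cost path.

\emph{Step 2: Invariants.} For $0\le j<n$, we maintain numbers $b_j,\ell_j,w_j$, a low tree $\sigma_j^-$, and a high tree $\sigma_j^+$. All $2n$ trees are equivalent, and
\begin{equation}\label{inv}
F_{\sigma_j^-}(z_j)\le b_j-w_j,\qquad
F_{\sigma_j^+}(z_j)\ge Rb_j,\qquad
F_{\sigma_j^+}(z_i)\ge R\ell_i\quad(i>j).
\end{equation}
Initially, the numbers are zero and the trees are zero-cost paths of the same height as $I^\pm$.

There are $N_n$ rounds. Round $m$ selects $\xi\in[-1,1]^n$ as in Step 3 and updates
\begin{equation}\label{upd}
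b_j\leftarrow b_j+n-j+\tfrac12|\xi_j|,\qquad
\ell_j\leftarrow\ell_j+n-j-\tfrac12,\qquad
w_j\leftarrow w_j+|\xi_j|.
\end{equation}
If $N_1$ divides $m$, a \emph{reset of order $i$} follows, where $i<n$ is the largest index such that $N_i$ divides $m$. With $c:=b_i$, the reset sets $b_j=\ell_j=c$ for $j\le i$ and $w_j=0$ for $j<i$.

These rules keep $b_j$ nonincreasing in $j$ and keep $\ell_j\le b_j\le(n+1)N_n$. The difference $b_{k-1}-\ell_k$ grows by at most $2$ per round and returns to zero every $N_k$ rounds. For $l<i<n$, it follows that
\[
b_l-\ell_i+n+1\le\sum_{k=l+1}^i(b_{k-1}-\ell_k)+n+1\le3N_i.
\]
Since $R\le\kappa$ by \eqref{equiv} and $z_i-z_l\ge3\kappa N_i$, we obtain
\begin{equation}\label{nohit}
z_i-z_l+R\ell_i\ge R(b_l+n+1).
\end{equation}

\emph{Step 3: A round.} The label $\mathbf j_i\in\mathbb R^d$ of $\Gamma_i\sigma$ is the same for all $2n$ current trees $\sigma$. Let $\xi$ be an extreme point of the nonempty polytope
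\[
\Big\{\xi\in[-1,1]^n:\sum_{j=0}^{n-1}\xi_j(\mathbf j_{j+1}-\mathbf j_j)=0\Big\}.
\]
There are only $d$ equations, so at least $n-d=n/2$ coordinates of $\xi$ equal $\pm1$. With $\xi_{-1}=\xi_n=0$, define the probability vector
\[
p_i(\xi):=\frac{1+(\xi_{i-1}-\xi_i)/2}{n+1},\qquad0\le i\le n.
\]
Summation by parts gives $\sum_ip_i(\xi)\mathbf j_i=\sum_ip_i(-\xi)\mathbf j_i$. Also,
\begin{equation}\label{tail}
(n+1)\sum_{i>l}p_i(\pm\xi)=n-l\pm\xi_l/2.
\end{equation}
Replace each current tree $\sigma$ by a zero-cost root that moves to $\Gamma_i\sigma$ with probability $p_i(\pm\xi)$. For $\sigma_j^+$, choose the sign that makes $\pm\xi_j=|\xi_j|$. For $\sigma_j^-$, choose the opposite sign. The new trees are equivalent.

In a low tree, $\Gamma_i$ increases $F(z_j)$ by at most $n+1$ if $i>j$ and does not increase it if $i\le j$. Now consider $\sigma_j^+$ at a threshold $z_l$ with $l\ge j$. If $i\le l$, then $\Gamma_i$ preserves the lower bound in \eqref{inv}. If $i>l$, it raises that bound by $R(n+1)$. For the fee, this follows from Step 1. For the visit to cost $z_i$, it follows from \eqref{inv}, \eqref{nohit}, and $\ell_l\le b_l$. Averaging with \eqref{tail} proves \eqref{inv} after the update \eqref{upd}.

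At a reset of order $i$, first replace $\sigma_j^+$ by $\sigma_i^+$ for every $j<i$, and then cap all trees at $c=b_i$. Equivalence is preserved. In a low tree, the cap does not increase $F$ and makes it at most $c$. In a high tree, it turns a lower bound $L$ into $\min(L,Rc)$. We have $F_{\sigma_i^+}(z_l)\ge Rc$ for $l\le i$ by monotonicity, and $\ell_l\le b_l\le c$ for $l>i$. Thus, \eqref{inv} holds after the reset. A round and its reset add at most $4$ to the height.

\emph{Step 4: The gain.} Each round has $\sum_j|\xi_j|\ge n/2$. For some $j$, the sum of $|\xi_j|$ over all rounds is therefore at least $N_n/2$. The number $w_j$ is set to zero only at multiples of $N_{j+1}$. Hence, at the end of some block of $N_{j+1}$ rounds, before its final reset,
\[
w_j\ge N_{j+1}/2=2z_j.
\]
At that point, \eqref{VF} and \eqref{inv}, with the error restored, give
\[
V(\sigma_j^-)\le b_j-z_j,\qquad V(\sigma_j^+)\ge Rb_j-1\ge R(b_j-1).
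\]
In particular, $b_j\ge z_j>1$, and both values are positive by \eqref{equiv}. Their quotient is at least $R(1+(z_j-1)/b_j)$. This is at least $R(1+1/N_n)$, because $z_j-1\ge n+1$ and $b_j\le(n+1)N_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}(b)]
First let $\kappa$ be an integer, and suppose that $T\ge(32\kappa)^{5d}$. Start with $I^-=I^+$ equal to one state of cost $1$, and apply Lemma \ref{l5} a total of $\kappa N_n$ times. This is permitted because the height never exceeds
\[
4\kappa N_n^2=16\kappa d^2(16\kappa)^{4d}\le T.
\]
The resulting equivalent trees have a quotient of values of at least $(1+1/N_n)^{\kappa N_n}>\kappa$, which contradicts \eqref{equiv}. For general $\kappa\ge1$, we conclude that $T<(32\lceil\kappa\rceil)^{5d}\le(64\kappa)^{5d}$.
\end{proof}

\begin{remark}[Lower Bounds at a Fixed Level]\label{cvarlower}
Suppose instead that, for one fixed $\alpha$ and $g_K=h$, the output always lies between $W_\alpha^*$ and $\kappa W_\alpha^*$. Enter a tree $\sigma$ with probability $\alpha$, and a zero-cost path otherwise. By Sec.~\ref{back}, this system has $W_\alpha^*=V(\sigma)$. Hence, \eqref{equiv} holds up to height $T-1$, and Theorem \ref{t5} holds with $T-1$ in place of $T$.
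\end{remark}

\begin{thebibliography}{99}
\bibitem{mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{abate} A. Abate, M. Prandini, J. Lygeros, and S. Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{source} M. P. Chapman, R. Bonalli, K. M. Smith, I. Yang, M. Pavone, and C. J. Tomlin, ``Risk-sensitive safety analysis using Conditional Value-at-Risk,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022, arXiv:2101.12086.
\bibitem{exact} M. P. Chapman, M. Fau\ss, and K. M. Smith, ``On optimizing the Conditional Value-at-Risk of a maximum cost for risk-averse safety analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023, arXiv:2106.00776.
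\bibitem{wei} C. Wei, M. Fau\ss, and M. P. Chapman, ``CVaR-based safety analysis in the infinite time horizon setting,'' arXiv:2108.06776.
\bibitem{veviurko} G. Veviurko, W. B\"ohmer, and M. de Weerdt, ``To the max: Reinventing reward in reinforcement learning,'' in \emph{Proc. ICML}, 2024.
\bibitem{gottipati} S. K. Gottipati et al., ``Maximum reward formulation in reinforcement learning,'' arXiv:2010.03744.
\bibitem{kushner} H. J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{lai} T. L. Lai and H. Robbins, ``Maximally dependent random variables,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 73, 1976.
\bibitem{rowland} M. Rowland et al., ``Statistics and samples in distributional reinforcement learning,'' in \emph{Proc. ICML}, 2019.
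\bibitem{wenliang} L. K. Wenliang et al., ``Distributional Bellman operators over mean embeddings,'' in \emph{Proc. ICML}, 2024.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking \& Finance}, vol. 26, 2002.
\bibitem{evar} A. Ahmadi-Javid, ``Entropic value-at-risk: A new coherent risk measure,'' \emph{J. Optim. Theory Appl.}, vol. 155, 2012.
\bibitem{osekowski} A. Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.
\bibitem{bs} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{dm} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}. North-Holland, 1982.
\bibitem{garsia} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{bf} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.
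\end{thebibliography}
\end{document}
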